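# The Price of the Oracle Bias in Learning-to-Learn with Biased Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many tasks are needed to learn the best bias vector for a within-task algorithm with biased regularization. For convex Lipschitz losses, known meta-algorithms match an upper bound on the risk of this oracle bias. We ask to match the risk itself, and we determine the dimension-free minimax rate up to a subpolynomial factor. Consider $T$ tasks, $n$ points per task, and a constant regularization parameter and bias norm. For regularized empirical risk minimization the rate is $\min\{T^{-1/4},\sqrt{n/T}\}$, so larger datasets make the oracle harder to match. For stochastic gradient descent on the same objective the rate is $T^{-1/4}+n^{-1/2}$, so no dimension-free number of tasks closes the gap. The main lower bound uses regression environments that reward a bias for being a word of a locally decodable code.

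## 1 Introduction

Learning-to-learn (LTL) uses past tasks to select an algorithm for future tasks from the same environment [3]. One of the simplest objects to select is the center of a quadratic regularizer, called the *bias*. This is also the parameter trained by implicit MAML [13].

Denevi, Ciliberto, Grazzi and Pontil [6] analyze this model for linear prediction with convex Lipschitz losses. They consider two inner algorithms, regularized empirical risk minimization (ERM) and stochastic gradient descent (SGD), and define the *oracle bias* as a minimizer of the transfer risk. They bound its excess risk in terms of the variance of the tasks. Their meta-algorithm attains a bound of the same order, plus a term $O(T^{-1/2})$, and the bounds for ERM and SGD agree up to logarithmic factors.

These statements compare upper bounds, and they do not imply that the risk of the learned bias approaches that of the oracle. In this work we ask: *how many tasks does it take to find a bias that is as good as the oracle, and is the answer the same for ERM and SGD?*

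**Contributions.** Let the loss be $L$-Lipschitz, let the inputs have norm at most $R$, and let $\lambda$ be the regularization parameter. We compete with all biases of norm at most $B$. Define

$$
r=\frac{LR}{\lambda},\qquad k=\min\Big\{n,\Big\lceil \frac{r\sqrt T}{B}\Big\rceil\Big\}. \tag{1}
$$

Our first result is that, for $n,T\ge (r/B)^2$, the minimax gap to the oracle for ERM is $LRB\sqrt{k/T}$, up to a factor $k^{o(1)}$. When $L,R,r,B$ are constant, accuracy $\epsilon$ therefore takes about $\epsilon^{-2}\min\{n,\epsilon^{-2}\}$ tasks. The upper bound uses only $k+1$ points of each task. The lower bound holds even if the meta-algorithm sees the distributions of the training tasks and may return a bias of any norm.

Our second result is that the minimax gap for SGD contains an additional term of order $LRr/\sqrt n$, which does not decrease with $T$. The best bias is thus learnable independently of the dimension for ERM, but not for SGD.

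**Paper Organization.** Sec. 2 defines the problem. Sec. 3 gives the meta-algorithm and the upper bounds. Sec. 4 proves the lower bound common to both inner algorithms, and Sec. 5 the one specific to SGD. Sec. 6 lists open questions. Technical proofs are in the appendix.

**Previous Work.** Later work makes the guarantees of [6] adaptive [11], parameter-free and faster in the multi-task setting [9], or conditional on side information [8]. The benchmark in these papers remains a bound based on the dispersion of the tasks. The oracle itself has been studied for the square loss, where the transfer risk is a convex quadratic in the bias. In that case Denevi et al. [7] obtain the rate $T^{-1/2}$. Bai et al. [1] show that a train-validation split targets the oracle, whereas using the same points for training and evaluation need not. For general Lipschitz losses the transfer risk is not convex, and we know of no published minimax rate.

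Our upper bound applies Maurer's vector contraction inequality [12] to a train-validation objective. Schliserman and Koren [15], building on Feldman [10], show that this inequality is tight for empirical minimizers of a specially designed vector-valued loss. Our lower bounds use the scalar absolute loss and hold for every meta-algorithm. The link between locally decodable codes and failures of uniform convergence is due to Briët, Dvir and Gopi [5], and the code we use is classical [16]. Bassily et al. [2] quantify the sensitivity of nonsmooth SGD to small perturbations, which is the mechanism behind Sec. 5.

## 2 Preliminaries

A task $\mu$ is a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$, with risk $\mathcal R_\mu(w)=\mathbb E\,\ell(\langle x,w\rangle,y)$. An environment $\rho$ is a distribution over tasks with $\mathbb E_{\mu\sim\rho}\mathcal R_\mu(0)<\infty$. We keep the assumptions of [6].

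**Assumption 1 (Bounded Inputs).** All inputs satisfy $\|x\|\le R$.

**Assumption 2 (Lipschitz Loss).** Each $\ell(\cdot,y)$ is nonnegative, convex and $L$-Lipschitz on $\mathbb R$.

Replacing $x$ by $x/R$ and $\ell(t,y)$ by $\ell(Rt,y)/(LR)$, we take $L=R=1$ and $\lambda=1/r$ from now on. Multiplying a risk bound by $LR$ restores the units.

### 2.1 The Within-Task Algorithms

For convex $f$, let $\operatorname{prox}_{rf}(h)$ be the minimizer of $f(w)+\|w-h\|^2/(2r)$. This map is firmly nonexpansive: the images $p,p'$ of $h,h'$ satisfy $\|p-p'\|^2\le\langle p-p',h-h'\rangle$.

Let $Z_n=(x_i,y_i)_{i=1}^n\sim\mu^n$ have empirical risk $\mathcal R_{Z_n}$. ERM with bias $h$ returns $w_h(Z_n)=\operatorname{prox}_{r\mathcal R_{Z_n}}(h)$. SGD [6, Alg. 1] runs on the regularized risk with step sizes $1/(\lambda i)$. Its iterates are

$$
w^{(1)}=h,\qquad w^{(i+1)}=h-\frac ri\sum_{t=1}^i u_tx_t,\qquad u_t\in\partial\ell(\langle x_t,w^{(t)}\rangle,y_t), \tag{2}
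$$

and it returns $\bar w_h(Z_n)=\frac1n\sum_{i=1}^nw^{(i)}$. Subgradients are chosen by a fixed measurable rule. For the absolute loss we use the sign of the residual, with $\operatorname{sign}(0)=0$.

Both algorithms track the same vector. The following estimates are standard (see e.g. [14] for SGD), and we prove them in App. A.

**Proposition 1 (Tracking the Proximal Point).** Let Asm. 1 and Asm. 2 hold and let $p=\operatorname{prox}_{r\mathcal R_\mu}(h)$. Then

$$
\mathbb E\|w_h(Z_n)-p\|\le \frac r{\sqrt n},\qquad \mathbb E\|\bar w_h(Z_n)-p\|\le\frac{4r}{\sqrt n}.
$$

### 2.2 Competing with the Oracle

For either inner algorithm $A_h$, let $F_\mu(h)=\mathbb E_{Z_n\sim\mu^n}\mathcal R_\mu(A_h(Z_n))$. The transfer risk is $\mathcal E_n(h)=\mathbb E_{\mu\sim\rho}F_\mu(h)$.

A meta-algorithm observes $T$ independent tasks from $\rho$ and returns a possibly random bias $\hat h\in\mathbb R^d$. It receives $n+1$ points from each task; our method uses the last point only when $k=n$. We study

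$$
\operatorname{Gap}(\hat h,\rho)=\mathbb E\,\mathcal E_n(\hat h)-\inf_{\|h\|\le B}\mathcal E_n(h),\qquad \mathcal G=\sup_{d,\ell}\ \inf_{\hat h}\ \sup_\rho\ \operatorname{Gap}(\hat h,\rho).
$$

Superscripts indicate the inner algorithm when needed. As in [6], $w_\mu$ is the minimum norm minimizer of $\mathcal R_\mu$, its mean is $\mathsf m=\mathbb E\,w_\mu$, and $\mathrm{Var}_{\mathsf m}^2=\frac12\mathbb E\|w_\mu-\mathsf m\|^2$.

## 3 Estimating the Oracle Bias

The validation loss of a task depends on the bias through as many directions as the task has points. Training on fewer points reduces this complexity, at a cost controlled by Prop. 1. The integer $k$ in Eq. (1) balances the two effects.

> **Algorithm 1 (Meta-Algorithm, Validation on Subsampled Tasks).** Let $Z_k^{(t)}$ be the first $k$ points of task $t$, and let $(x'_t,y'_t)$ be the next one. Return
> $$\hat h\in\operatorname*{argmin}_{\|h\|\le B}\ \sum_{t=1}^T\ell\big(\langle x'_t,w_h(Z_k^{(t)})\rangle,y'_t\big).$$

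We use this estimator also when the bias is intended for SGD.

**Theorem 2 (Gap of the Bias Estimated by Alg. 1).** Let Asm. 1 and Asm. 2 hold. In every environment,

$$
\operatorname{Gap}^{\rm ERM}(\hat h,\rho)\le 8B\sqrt{\frac kT},\qquad \operatorname{Gap}^{\rm SGD}(\hat h,\rho)\le 6B\sqrt{\frac kT}+\frac{10r}{\sqrt n}.
$$

**Proof.** For either inner algorithm the gap is at most $\mathrm I+2\,\mathrm{II}$, where

$$
\mathrm I=\mathbb E\,\mathcal E_k^{\rm ERM}(\hat h)-\min_{\|h\|\le B}\mathcal E_k^{\rm ERM}(h),\qquad \mathrm{II}=\sup_h\big|\mathcal E_n(h)-\mathcal E_k^{\rm ERM}(h)\big|.
$$

To bound I, let the nonzero rows of $Q_t\in\mathbb R^{(k+1)\times d}$ be an orthonormal basis for the span of the $k+1$ inputs used from task $t$. If $h'$ is orthogonal to this span, then $w_{h+h'}=w_h+h'$. Since $h\mapsto w_h$ is nonexpansive, the $t$-th term in Alg. 1 equals $\psi_t(Q_th)$ for a 1-Lipschitz function $\psi_t$.

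Let $\varepsilon_t,\varepsilon_{ti}$ be independent uniform signs. The inequality of [12], valid for any 1-Lipschitz $\psi_t$, is the first step in

$$
\mathbb E\sup_{\|h\|\le B}\sum_t\varepsilon_t\psi_t(Q_th)\le\sqrt2\,\mathbb E\sup_{\|h\|\le B}\sum_{t,i}\varepsilon_{ti}(Q_th)_i\le B\sqrt{2T(k+1)}.
$$

Symmetrization now gives $\mathrm I\le4B\sqrt{k/T}$.

For ERM, $\mathrm{II}=0$ if $k=n$, and otherwise $\mathrm{II}\le2r/\sqrt k$ by Prop. 1. For SGD, Prop. 1 gives $\mathrm{II}\le r/\sqrt k+4r/\sqrt n$. Finally, $k<n$ implies $k\ge r\sqrt T/B$, that is, $r/\sqrt k\le B\sqrt{k/T}$. ∎

## 4 The Cost of the Oracle Bias

In this section we show that the factor $\sqrt k$ is necessary. All lower bounds use the absolute loss, and they hold even if the meta-algorithm is given $\mu_1,\dots,\mu_T$. We write $c,C,n_0$ for positive absolute constants, and

$$
\Lambda(k)=\exp\Big(C\sqrt{\log(3k)\log\log(3k)}\Big)=k^{o(1)}.
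$$

**Theorem 3 (Minimax Gap).** Let $n,T\ge(r/B)^2$. Then

$$
\frac{B}{\Lambda(k)}\sqrt{\frac kT}\ \le\ \mathcal G^{\rm ERM}\ \le\ 8B\sqrt{\frac kT},
$$

and the lower bound also holds for $\mathcal G^{\rm SGD}$.

### 4.1 Tasks That Test the Bias

We first build tasks whose risk after training approximates a prescribed nonconvex function of $h$. Fix $0<s<\alpha\le1$ and $\beta,\Gamma>0$. A *probe* consists of:

- a random vector $a$ with $\|a\|\le1$ and $\mathbb E\,aa^\top\preceq s^2I$;
- for each $a$, a $(1/\beta)$-Lipschitz function $\varphi_a:\mathbb R\to[-1,1]$ that vanishes outside $(-\Gamma,\Gamma)$.

Let $\theta$ be uniform on $[-\Gamma,\Gamma]$ and independent of $a$. Let $\chi\in\{\pm1\}$ satisfy $\mathbb E[\chi\mid a,\theta]=-\beta\varphi_a'(\theta)$. For a signed basis vector $e\in\{\pm e_1,\dots,\pm e_d\}$, the task $\mu_e$ returns the *anchor point* $(\alpha e,\alpha^2r)$ with probability $1/2$. Otherwise it draws a fresh triple $(a,\theta,\chi)$ and returns

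$$
x=\frac{a+s\chi e}{2},\qquad y=\frac{\theta+\alpha r\langle x,e\rangle}{2}. \tag{3}
$$

Each point (3) pushes the trained vector along $\pm e$, according to the side of $\theta$ on which $\langle a,h\rangle$ lies. Since the inputs are spread out, these pushes change the residuals only by $O(rs^2)$. Along $e$, however, they can add up to order $rs$, and the anchor point turns this displacement into risk.

With $e$ uniform, define the *reward* of the probe by

$$
\Psi(h)=\frac1\kappa\Big(\frac{\alpha^2r}{4}-\mathbb E_eF_{\mu_e}(h)\Big),\qquad\kappa=\frac{\alpha rs\beta}{8\Gamma}.
$$

**Proposition 4 (Reward of a Probe).** For ERM and SGD, and every $h\in\mathbb R^d$,

$$
-\frac{\eta+\eta'(h)}\kappa\le\Psi(h)-\mathbb E\,\varphi_a(\langle a+se,h\rangle)\le\frac\eta\kappa,
$$

where

$$
\eta=\alpha r\Big(\frac4{\sqrt n}+\frac1{\sqrt d}+\frac{rs^3}\Gamma\Big),\qquad\eta'(h)=\mathbb E|\langle a,h\rangle|+\frac{3\|h\|}{\sqrt d}+rs^2+\Gamma.
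$$

The proof is in App. B.

### 4.2 The Hard Environments

Because of the condition $\mathbb E\,aa^\top\preceq s^2I$, we need each bit stored in $h$ to be readable along many orthogonal directions. Locally decodable codes provide this with little redundancy. They lead to the next statement, proved in App. C.

**Proposition 5 (Environments from Codes).** There is an absolute constant $C_0\ge1$ with the following property. Let $q\ge4$ be a power of two, let $N=q^\nu$ for an integer $\nu$, and let $0<\alpha\le1$. Assume

$$
C_0q^2\le\alpha^2N,\qquad C_0qN\le n,\qquad C_0q^2r^2\le B^2N. \tag{4}
$$

Then there is a dimension $d$ such that, for either inner algorithm and every meta-algorithm, some environment satisfies

$$
\operatorname{Gap}(\hat h,\rho)\ge c\,\alpha\min\Big\{\frac r{\sqrt{qN}},\ \frac Bq\sqrt{\frac N{\nu!\,T}}\Big\}.
$$

In this environment $\mathsf m=0$, $\mathrm{Var}_{\mathsf m}=\alpha r/\sqrt2$, and $\inf_{\|h\|\le B}\mathcal E_n(h)=\inf_{h\in\mathbb R^d}\mathcal E_n(h)$.

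**Remark 1 (Rescaling).** Let $r'\le r$, and multiply all inputs and labels by $r'/r$. Either inner algorithm with parameter $r$ then returns what it returned on the original data with parameter $r'$. Risks are multiplied by $r'/r$ and their minimizers do not change. We may therefore apply Prop. 5 with $r'$ in place of $r$, losing a factor $r'/r$ in the gap.

**Proof of Thm. 3.** The upper bound is Thm. 2. For the lower bound, note that the hypothesis gives $k\ge(r/B)^2$.

Suppose first that $k$ exceeds a large absolute constant. Let $q$ be the least power of two above $\exp\sqrt{\log k\log\log k}$, and let $\nu$ be the largest integer with $C_0q^{\nu+1}\le k$. Since $\nu\le\sqrt{\log k/\log\log k}$, we have

$$
\nu!\le q,\qquad 2C_0q^2\le\frac k{C_0q^2}\le N\le\frac k{C_0q}. \tag{5}
$$

Eq. (4) holds with $\alpha=1$ and $r'=r/(C_0q^2)$ in place of $r$. By Prop. 5 and Rem. 1,

$$
\mathcal G\ge q^{-C}\min\big\{r/\sqrt k,\ B\sqrt{k/T}\big\}.
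$$

Since $k\ge2$, Eq. (1) gives $k\le2r\sqrt T/B$. Hence the minimum is at least $\frac B2\sqrt{k/T}$, as required.

If $k$ is bounded by a constant, then $r\le CB$ and it suffices to prove $\mathcal G\ge cB/\sqrt T$. Take $d=1$, $Y=B+2r$ and a uniform sign $\sigma$. The tasks are the point masses at $(1,\zeta Y)$, $\zeta=\pm1$, with $\mathbb P(\zeta=\sigma)=(1+\delta)/2$ and $\delta=B/(4Y\sqrt T)$.

Put $r_n=r$ for ERM and $r_n=r(n-1)/n$ for SGD. The output is always within $r_n$ of $h$, and it equals $h+\zeta r_n$ when $|h|\le B$. Let $[h]$ be the projection of $h$ on $[-Y,Y]$. Then $\mathcal E_n(h)\ge Y-r_n-\delta\sigma[h]$, with equality when $|h|\le B$. Pinsker's inequality gives $\mathbb E\,\sigma[\hat h]\le2Y\delta\sqrt T=B/2$. The average gap is therefore at least $\delta B/2\ge cB/\sqrt T$. ∎

In Thm. 3, $\lambda$ is fixed in advance and is not tuned to the hard environments. The construction also gives a lower bound under the tuning prescribed in [6, Sec. 5].

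**Corollary 6 (Gap under the Tuned Regularization Parameter).** Let $n\ge n_0$, $B\ge V>0$ and $\lambda=\frac2V\sqrt{(\log n+1)/n}$. In a suitable dimension, for either inner algorithm and every meta-algorithm, some environment with $\mathsf m=0$ and $\mathrm{Var}_{\mathsf m}=V$ satisfies

$$
\operatorname{Gap}(\hat h,\rho)\ge\frac1{\Lambda(n)}\min\Big\{\frac V{\sqrt n},\frac B{\sqrt T}\Big\}.
$$

**Proof.** Choose $q,N$ as in Eq. (5), with $n$ in place of $k$. Let $\alpha=q\sqrt{2C_0/N}\le1$ and $r'=\sqrt2V/\alpha$. Then Eq. (4) holds for $r'$, and $1/(C_0q^2)\le r'/r\le1$ for large $n$. Apply Prop. 5 and Rem. 1. ∎

For such environments, [6] bounds the entire excess transfer risk by $O(V\sqrt{\log n/n})$. Taking $B$ large in Cor. 6 shows that, for any $T$, an $n^{-o(1)}$ fraction of this bound can separate the learned bias from the oracle. Thus no dimension-free oracle inequality has a vanishing remainder that depends on the environment only through $\|\mathsf m\|$ and $\mathrm{Var}_{\mathsf m}$.

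## 5 The Error Floor of SGD

It remains to show that the term $r/\sqrt n$ in Thm. 2 is necessary.

**Theorem 7 (Error Floor for SGD).** Let $n\ge n_0$, let $r,B>0$ and $T\ge1$ be arbitrary, and let $d=2000\,T(n+1)$. For every meta-algorithm there is an environment with

$$
\operatorname{Gap}^{\rm SGD}(\hat h,\rho)\ge c\,\frac r{\sqrt n}.
$$

The proof is in App. D. An arbitrarily small bias decides the direction of the first step of SGD along each of $n$ coordinates. Later points read these steps and transfer them to one direction that matters for the risk. The bias can therefore store any number of useful bits at negligible cost in norm. This cannot happen for ERM, whose transfer risk is 1-Lipschitz in $h$.

Combining Thms. 2, 3 and 7, for $n\ge n_0$ and $n,T\ge(r/B)^2$ we obtain

$$
c\Big(\frac B{\Lambda(k)}\sqrt{\frac kT}+\frac r{\sqrt n}\Big)\le\mathcal G^{\rm SGD}\le6B\sqrt{\frac kT}+\frac{10r}{\sqrt n}.
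$$

Up to the factor $\Lambda(k)$, the two inner algorithms need the same number of tasks until the accuracy reaches order $r/\sqrt n$. Below that level, $O(nB^2/\epsilon^2)$ tasks suffice for ERM in any dimension, while SGD needs a number of tasks growing at least linearly with $d$.

## 6 Conclusion and Future Work

We have determined, up to a subpolynomial factor, the dimension-free cost of matching the oracle bias for ERM and SGD. For large datasets the rate is $T^{-1/4}$, and for SGD it stops at a floor of order $r/\sqrt n$.

Several questions remain open. The factor $\Lambda(k)$ comes from the locality and redundancy of the code, and we do not know whether it can be removed. Alg. 1 solves a nonconvex problem, and we make no claim about its running time. It would also be interesting to extend the lower bounds to the hinge loss.

# Appendix

App. A proves Prop. 1. App. B computes the reward of a probe, App. C builds the hard environments from probes, and App. D proves the error floor of SGD. We use the standard fact that $\partial\mathcal R_\mu(w)$ consists of the vectors $\mathbb E[u(x,y)x]$, where $u(x,y)\in\partial\ell(\langle x,w\rangle,y)$ is measurable [4].

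## A Proof of Prop. 1

The vector $g=(h-p)/r$ belongs to $\partial\mathcal R_\mu(p)$. Write $g=\mathbb E[u(x,y)x]$ as above, and let

$$
h'=p+\frac rn\sum_iu(x_i,y_i)x_i.
$$

The optimality condition for ERM gives $w_{h'}(Z_n)=p$. Hence $\mathbb E\|w_h(Z_n)-p\|^2\le\mathbb E\|h-h'\|^2\le r^2/n$.

For SGD, let $D_i=i(w^{(i+1)}-p)$. By Eq. (2), $D_0=0$ and $D_i=D_{i-1}-r(u_ix_i-g)$. Given the past, the mean of $u_ix_i$ lies in $\partial\mathcal R_\mu(w^{(i)})$. Monotonicity of the subdifferential gives $\mathbb E\langle D_{i-1},u_ix_i-g\rangle\ge0$, and so $\mathbb E\|D_i\|^2\le4r^2i$. Thus $\mathbb E\|w^{(i+1)}-p\|\le2r/\sqrt i$ for $i\ge1$, while $\|w^{(1)}-p\|\le r$. Averaging proves the claim. ∎

## B Proof of Prop. 4

Fix $e$. The risk of $\mu_e$ is

$$
\mathcal R(w)=\frac\alpha2|\alpha r-\langle e,w\rangle|+G(w),\qquad G(w)=\frac12\mathbb E\Big|\Big\langle x,w-\frac{\alpha r}2e\Big\rangle-\frac\theta2\Big|,
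$$

with $x$ as in Eq. (3). Since $\mathbb E|\langle x,z\rangle|\le s\|z\|$ for all $z$, the function $G$ is $(s/2)$-Lipschitz and $\mathcal R$ is $\alpha$-Lipschitz. By Prop. 1, the point $p=\operatorname{prox}_{r\mathcal R}(h)$ satisfies

$$
|F_{\mu_e}(h)-\mathcal R(p)|\le4\alpha r/\sqrt n. \tag{6}
$$

*Linearizing the anchor.* Let $\tilde{\mathcal R}(w)=\frac\alpha2(\alpha r-\langle e,w\rangle)+G(w)$, and let $\tilde p=\operatorname{prox}_{r\tilde{\mathcal R}}(h)=\operatorname{prox}_{rG}(h+\frac{\alpha r}2e)$. The optimality condition reads

$$
\tilde p=h+\frac{\alpha r}2e+v,\qquad v=-\frac r2\mathbb E[ux],\qquad u\in\partial|\cdot|\big(\langle a+s\chi e,h+v\rangle-\theta\big).
$$

In particular, $\|v\|\le rs/2$. Put $H=\frac\alpha2(\alpha r-\langle e,\tilde p\rangle)$.

Similarly, $p=\operatorname{prox}_{rG}(h+\omega\frac{\alpha r}2e)$ for some $\omega\in[-1,1]$, and $\omega=1$ if $\langle e,p\rangle<\alpha r$. Firm nonexpansiveness gives $\langle e,p\rangle\le\langle e,\tilde p\rangle$, so that $\mathcal R(p)\ge H$.

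If $\langle e,h\rangle=0$, then $\langle e,\tilde p\rangle<\alpha r$, whence $\omega=1$ and $\mathcal R(p)=\tilde{\mathcal R}(\tilde p)$. Both sides are 1-Lipschitz functions of $h$, so in general they differ by at most $2|\langle e,h\rangle|$. Moreover, $\tilde{\mathcal R}(\tilde p)=H+G(\tilde p)$ and

$$
G(\tilde p)\le\mathbb E|\langle a,h\rangle|+|\langle e,h\rangle|+rs^2+\Gamma.
$$

Since $\mathbb E_e|\langle e,h\rangle|\le\|h\|/\sqrt d$, we obtain

$$
0\le\mathbb E_e[\mathcal R(p)-H]\le\eta'(h). \tag{7}
$$

*Computing $H$.* Substituting the expression of $v$ and using $\mathbb E\,e=0$,

$$
\mathbb E_eH=\frac{\alpha^2r}4+\frac{\alpha r}8\mathbb E[u\langle a,e\rangle]+\frac{\alpha rs}8\mathbb E[u\chi],\qquad|\mathbb E[u\langle a,e\rangle]|\le\frac1{\sqrt d}. \tag{8}
$$

Let $u^\circ=\operatorname{sign}(\langle a+s\chi e,h\rangle-\theta)$. For fixed $e$, the vector $v$ is deterministic. If $u\ne u^\circ$, then $\theta$ lies within distance $|\langle a,v\rangle|+s\|v\|$ of one of the two points $\langle a\pm se,h\rangle$. This distance has mean at most $rs^2$. Therefore $\mathbb P(u\ne u^\circ)\le2rs^2/\Gamma$ and $\mathbb E|u-u^\circ|\le4rs^2/\Gamma$.

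For every $z\in\mathbb R$,

$$
\mathbb E[\chi\operatorname{sign}(z-\theta)\mid a]=-\frac\beta{2\Gamma}\int\varphi_a'(\theta)\operatorname{sign}(z-\theta)\,d\theta=-\frac\beta\Gamma\varphi_a(z).
$$

The vector $\chi e$ has the law of $e$ and is independent of $(a,\theta,\chi)$. Hence $\mathbb E[u^\circ\chi]=-\frac\beta\Gamma\mathbb E\,\varphi_a(\langle a+se,h\rangle)$. Combining this with Eqs. (6)–(8) proves the statement. ∎

## C Proof of Prop. 5

Let $D$ be a sufficiently large absolute integer and let $C_0=D^{16}$. Constants in $O(\cdot)$ are absolute and do not depend on $D$. Set

$$
s=\frac1{\sqrt N},\quad\tau=\frac{D\sqrt q\,r}N,\quad\beta=\frac\tau{\sqrt{2q}},\quad\Gamma=D^3\tau,\quad b=\Big\lfloor\frac{B^2}{D^4\tau^2N}\Big\rfloor,\quad d=bN.
$$

Let $B_0=D^2\tau\sqrt d$. Then $B_0\le B$ and $\kappa=\alpha r/(8D^3\sqrt{2qN})$. Eq. (4) gives $s<\alpha$, $b\ge D^{10}q$, and

$$
\begin{gathered}
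\frac\eta\kappa=O\Big(D^3\sqrt{\frac{qN}n}+D^3\sqrt{\frac qb}+\frac{rs^2}\beta\Big)=O(1/D),\\
\frac\Gamma\kappa=O\Big(\frac{D^7q}{\alpha\sqrt N}\Big)=O(1/D),\qquad\frac{sD^2\tau}\beta=D^2\sqrt{\frac{2q}N}=O(1/D).
\end{gathered}\tag{9}
$$

### C.1 The Code

Consider the binary linear code of functions $\mathbb F_q^\nu\to\mathbb F_2$ that sum to zero on every affine line. Its parity-check matrix has entries in $\mathbb F_2$, so it has the same rank over $\mathbb F_q$. Its kernel over $\mathbb F_q$ contains all polynomials of degree at most $q-2$, because $\sum_{t\in\mathbb F_q}t^i=0$ for $0\le i\le q-2$. The dimension of the code is therefore at least $\binom{\nu+q-2}\nu\ge N/(2\,\nu!)$.

Choose an information set, that is, a set of positions on which each pattern extends to exactly one codeword. Identify the $d$ coordinates with $b$ disjoint copies of $\mathbb F_q^\nu$, called blocks. Let $J$ be the union of the $b$ copies of the information set. Then

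$$
K:=|J|\ge\frac d{2\,\nu!}\ge\frac{B^2N^2}{4D^6q\,r^2\,\nu!}. \tag{10}
$$

In multiplicative notation, each $\sigma\in\{\pm1\}^J$ extends blockwise to a codeword $c^\sigma\in\{\pm1\}^d$. A *line at $j$* is an affine line through $j$ in its block, with $j$ removed. The $M=(N-1)/(q-1)$ lines at $j\in J$ are disjoint, and each such line $S$ satisfies

$$
\prod_{i\in S}c^\sigma_i=\sigma_j. \tag{11}
$$

Let $P_S(h)=\prod_{i\in S}\sin(h_i/\tau)$, and let $f_j(h)\in[-1,1]$ be its average over the lines at $j$. Let $g_j(h)$ be its average over the unions of two distinct lines at $j$. By Cauchy–Schwarz,

$$
g_j=\frac{M^2f_j^2-\sum_SP_S^2}{M(M-1)}\le f_j^2\le|f_j|.
$$

The bias $h^\sigma=\frac{\pi\tau}2c^\sigma$ has norm at most $B_0$, with $f_j(h^\sigma)=\sigma_j$ and $g_j(h^\sigma)=1$. We write $\mathbb E_j$ for the uniform average over $J$.

### C.2 The Probes

Given a random set $S$, independent uniform signs $\xi_i$ and a fixed sign $\zeta$, let

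$$
a=\frac1{\sqrt{2q}}\sum_{i\in S}\xi_ie_i,\qquad\varphi_a(z)=\zeta\Big(\prod_{i\in S}\xi_i\Big)\cos\Big(\frac z\beta-\frac{|S|\pi}2\Big).
$$

We use this formula between the first and last zeros of the cosine in $[-\Gamma,\Gamma]$, and set $\varphi_a=0$ elsewhere. The truncation does not affect $[-\Gamma/2,\Gamma/2]$. Without truncation, the identity $\mathbb E[\xi_i\exp(\mathrm i\xi_it)]=\mathrm i\sin t$ gives

$$
\mathbb E_\xi\,\varphi_a(\langle a,h\rangle)=\zeta P_S(h). \tag{12}
$$

We use three kinds of probes.

- *Reading probes*, with rewards $\Psi_j^\pm$: $S$ is a uniform line at $j$, and $\zeta=\pm1$.
- *Consistency probes*, with rewards $\Psi_j^{\rm con}$: $S$ is the union of a uniform pair of distinct lines at $j$, and $\zeta=1$.
- *The norm probe*, with reward $\Psi^{\rm norm}$: $a$ is uniform on the unit sphere, and $\varphi_a(z)=\min\{1,(D\tau-|z|)_+/\beta\}$.

For the first two kinds, $\mathbb E\,aa^\top$ is diagonal and supported on the block of $j$, with entries at most $1/(qM)\le1/N$. They are therefore probes, and $\mathbb E_j\mathbb E\langle a,h\rangle^2\le\|h\|^2/d$. For the norm probe, $\mathbb E\,aa^\top=I/d$.

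By Prop. 4 and Eq. (9), every probe and every $h\in\mathbb R^d$ satisfy

$$
\Psi(h)\le\mathbb E\,\varphi_a(\langle a+se,h\rangle)+O(1/D). \tag{13}
$$

For the norm probe, $\langle a,h\rangle$ has density at most $\sqrt d/\|h\|$. Hence

$$
\Psi^{\rm norm}(h)\le O(1/D)\qquad\text{if }\|h\|>B_0. \tag{14}
$$

Now let $\|h\|\le B_0$. On average over $j$, we have $\mathbb E|\langle a,h\rangle|\le D^2\tau$ and $\eta'(h)=O(\Gamma)$. Dropping the term $s\langle e,h\rangle$ in Prop. 4 costs at most $sD^2\tau/\beta$. The truncation matters with probability at most $2/D$, by Markov's inequality. Eqs. (9) and (12) thus give

$$
\mathbb E_j|\Psi_j^\pm(h)\mp f_j(h)|=O(1/D),\qquad\mathbb E_j|\Psi_j^{\rm con}(h)-g_j(h)|=O(1/D). \tag{15}
$$

The same estimates, together with $\mathbb E|\langle a,h^\sigma\rangle|\le\pi\tau/2$, give $\Psi^{\rm norm}(h^\sigma)\ge1-O(1/D)$.

### C.3 The Environments

Let $\delta=\frac14\min\{1,\sqrt{K/T}\}$. The environment $\rho_\sigma$ draws the kind of probe, the index $j\in J$ and the vector $e$ independently and uniformly. For a reading probe, it takes $\zeta=\sigma_j$ with probability $(1+\delta)/2$. Its transfer risk is $\frac{\alpha^2r}4-\frac\kappa3W_\sigma(h)$, where

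$$
W_\sigma=W+\delta\,\mathbb E_j\,\sigma_j\Delta_j,\qquad W=\Psi^{\rm norm}+\mathbb E_j\Big[\Psi_j^{\rm con}+\frac{\Psi_j^++\Psi_j^-}2\Big],\qquad\Delta_j=\frac{\Psi_j^+-\Psi_j^-}2.
$$

Since $\delta$ may be much smaller than the errors $O(1/D)$, we also need an exact symmetry. Let $U=\operatorname{diag}(c^{\sigma'})$ for $\sigma'\in\{\pm1\}^J$. Applying $U$ to the inputs of a task replaces $e$ by $Ue$, which is again uniform. By Eq. (11), it maps the reading probe $(j,\zeta)$ to $(j,\sigma'_j\zeta)$, and it preserves the other probes. Applying $U$ to both the inputs and the bias multiplies the output of either inner algorithm by $U$. Consequently,

$$
W(Uh)=W(h),\qquad\Delta_j(Uh)=\sigma_j'\Delta_j(h). \tag{16}
$$

Let $W^*_\sigma=\sup_{\|h\|\le B}W_\sigma(h)$, so that $W_\sigma^*\ge W_\sigma(h^\sigma)\ge2+\delta-O(1/D)$. We claim that, for every $h\in\mathbb R^d$,

$$
W_\sigma^*-W_\sigma(h)\ge\delta\Big(\frac13-\mathbb E_j\,\sigma_jf_j(h)\Big). \tag{17}
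$$

The right side is at most $1/3$. By Eq. (13), each reward is at most $1+O(1/D)$. The two reading probes at $j$ have opposite functions $\varphi_a$, so the reading probes contribute at most $\delta+O(1/D)$ to $W_\sigma(h)$. We distinguish three cases.

1. If $\|h\|>B_0$, Eq. (14) gives $W_\sigma(h)\le1+\delta+O(1/D)$, and Eq. (17) follows. This also shows that the supremum of $W_\sigma$ over $\mathbb R^d$ equals $W_\sigma^*$.

2. If $\|h\|\le B_0$ and $\mathbb E_j|f_j(h)|\le1/2$, then Eq. (15) and $g_j\le|f_j|$ give $W_\sigma(h)\le3/2+\delta+O(1/D)$. Again Eq. (17) follows.

3. Otherwise, choose $\sigma'$ with $\sigma_j\sigma_j'\Delta_j(h)=|\Delta_j(h)|$ for all $j$. Since $\|Uh\|\le B$, Eqs. (15) and (16) give
$$
W_\sigma^*-W_\sigma(h)\ge\delta\,\mathbb E_j\big[|\Delta_j(h)|-\sigma_j\Delta_j(h)\big]\ge\delta\Big(\frac12-O(1/D)-\mathbb E_j\,\sigma_jf_j(h)\Big).
$$

This proves Eq. (17) for large $D$.

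### C.4 The Lower Bound

We conclude by Assouad's method. Draw $\sigma$ uniformly, and reveal the probe and the vector $e$ of each training task. Flipping $\sigma_j$ changes the law of one observation by the Kullback–Leibler divergence

$$
\frac\delta{3K}\log\frac{1+\delta}{1-\delta}\le\frac{\delta^2}K.
$$

Since $|f_j|\le1$, Pinsker's inequality gives $\mathbb E\,\sigma_jf_j(\hat h)\le\delta\sqrt{T/(2K)}\le1/(4\sqrt2)$. By Eq. (17), the gap averaged over $\sigma$ is at least

$$
\frac{\kappa\delta}3\Big(\frac13-\frac1{4\sqrt2}\Big)\ge\frac{\kappa\delta}{20}.
$$

Substituting the values of $\kappa$ and $\delta$ and using Eq. (10) gives the stated bound for some $\sigma$.

It remains to identify $w_\mu$. Fix a task $\mu_e$ and a coordinate $i$ outside the support of $e$. There is a change of coordinate signs that preserves the task, fixes $e$ and flips $i$. Indeed, if the probe has index $j$ and $i$ lies on a line at $j$, flip $i$ and one more point of that line outside the support of $e$. Such a point exists because $q-1\ge3$. In all other cases, flip $i$ alone.

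Averaging over the group generated by these maps, convexity gives $\mathcal R_{\mu_e}(w)\ge\mathcal R_{\mu_e}(\langle e,w\rangle e)$. On the line spanned by $e$, the anchor term has slopes $\pm\alpha/2$ and $G$ is $(s/2)$-Lipschitz, so the unique minimizer on that line is $\alpha re$. Every minimizer thus has $\langle e,w\rangle=\alpha r$, and $w_{\mu_e}=\alpha re$. This gives $\mathsf m=0$ and $\mathrm{Var}_{\mathsf m}=\alpha r/\sqrt2$. ∎

## D Proof of Thm. 7

In this section we set

$$
\varepsilon=\frac1{2000},\quad s=\frac\varepsilon{\sqrt n},\quad\Gamma=\frac rn,\quad Y=2r+\frac{2r}{\varepsilon s},\quad\kappa=\frac{\varepsilon rs}4,\quad F_0=\frac Y2-\frac{r(n-1)}{4n}.
$$

### D.1 One Block

Let $z_0,z_1,\dots,z_n$ be an orthonormal basis of $\mathbb R^{n+1}$. Fix $\xi\in\{\pm1\}^n$ and $e=\pm z_0$. The task $\mu_{\xi,e}$ draws $i\in\{1,\dots,n\}$ and $\theta\in[-\Gamma,\Gamma]$ independently and uniformly, and returns:

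- the *anchor* $(e,Y)$, with probability $1/2$;
- the *trigger* $(z_i,0)$, with probability $1/2-\varepsilon$;
- the *relay* $\big(\frac12(z_i+s\xi_ie),\ \frac12(\theta+s\xi_ir/2)\big)$, with probability $\varepsilon$.

Let $F_\xi(h)$ be the expected risk of SGD on this task, averaged over $e=\pm z_0$.

**Lemma 8.** Let $n\ge n_0$.

1. For all $h$ and $\xi$, $F_\xi(h)\ge F_0-\kappa$.
2. For all $h$ and uniform $\xi$, $\mathbb E_\xi F_\xi(h)\ge F_0-12\varepsilon\kappa$.
3. If $h=\eta\sum_{i=1}^n\xi_iz_i$ with $0<\eta\le\varepsilon\Gamma$, then $F_\xi(h)\le F_0-(\frac1{40}-14\varepsilon)\kappa$.

**Proof.** Suppose first that $|\langle z_0,h\rangle|>Y-2r$. On average over $e$, the anchor contributes at least $Y/2$ to the risk of the vector $h$, and the relays contribute at least $\varepsilon s|\langle z_0,h\rangle|/2\ge r$. Since $\|\bar w_h-h\|\le r$, we get $F_\xi(h)\ge Y/2\ge F_0$.

Now let $|\langle z_0,h\rangle|\le Y-2r$, so that every anchor has subgradient $-1$. For $0\le l<n$, write $w_l=w^{(l+1)}$ and $\gamma_l=\langle e,w_l-h\rangle-r/2$. Then $\gamma_0=-r/2$. Let $N_l$ count the anchors among the first $l$ points, and let $i_t$ be the index drawn for point $t$. For $l\ge1$, Eq. (2) gives

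$$
\gamma_l=r\Big(\frac{N_l}l-\frac12\Big)-\frac{rs}{2l}\sum_{\text{relays }t\le l}u_t\xi_{i_t}. \tag{18}
$$

In particular, $\mathbb E|\gamma_l|\le r/\sqrt{l+1}$ for $0\le l<n$.

Let $\operatorname{clip}$ be the projection on $[-1,1]$. Integrating over $\theta$, the mean of $u_{l+1}\xi_{i_{l+1}}$, given that point $l+1$ is a relay, is

$$
a_l=\mathbb E\operatorname{clip}\Big(\frac{\xi_i\langle z_i,w_l\rangle+s\langle e,h\rangle+s\gamma_l}\Gamma\Big).
$$

Here the expectation is over $e$, the first $l$ points and an independent uniform index $i$. By Eq. (18), the contribution of the anchor to $F_\xi(h)$ is exactly

$$
F_0+\kappa\,\mathcal M(a),\qquad\mathcal M(a)=\frac1n\sum_{l=1}^{n-1}\frac1l\sum_{t=0}^{l-1}a_t.
$$

The other contributions are nonnegative and $|a_l|\le1$. This proves the first statement.

Let $v_{i,l}$ be the value that $\langle z_i,w_l\rangle$ would take if all relays were replaced by $(0,0)$. It depends only on $h$ and on the types and indices of the points, so it is independent of $(\xi,e)$. It equals $\langle z_i,w_l\rangle$ unless a relay with index $i$ has occurred, an event of probability at most $\varepsilon$. Define

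$$
b_l=\mathbb E\operatorname{clip}\Big(\frac{\xi_iv_{i,l}+s\langle e,h\rangle}\Gamma\Big).
$$

Then $|a_l-b_l|\le2\varepsilon+s\,\mathbb E|\gamma_l|/\Gamma\le3\varepsilon\sqrt{n/(l+1)}$. Using $\sum_{t=1}^lt^{-1/2}\le2\sqrt l$ twice, we obtain

$$
|\mathcal M(a)-\mathcal M(b)|\le12\varepsilon. \tag{19}
$$

Replacing $(\xi,e)$ by $(-\xi,-e)$ shows that $\mathbb E_\xi b_l=0$. This proves the second statement.

For the third statement, note that $\eta<\Gamma\le r/l$ for $1\le l<n$. In the run without relays, successive triggers with index $i$ therefore have subgradients $\xi_i,-\xi_i,\xi_i,\dots$. Thus $\xi_iv_{i,l}$ equals $\eta-r/l$ after an odd number of such triggers, and $\eta$ after an even number.

Each point is a trigger with index $i$ with probability $\pi_0\in[\frac1{4n},\frac1{2n}]$. Exactly one occurs among the first $l$ points with probability $l\pi_0(1-\pi_0)^{l-1}\ge l/(8n)$. Hence $b_l\le\varepsilon-l/(8n)$ and, for $n\ge15$,

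$$
\mathcal M(b)\le\varepsilon-\frac{(n-1)(n-2)}{32n^2}\le\varepsilon-\frac1{40}.
$$

Finally, Eq. (2) gives $\sum_{i=1}^n|\langle z_i,\bar w_h-h\rangle|\le r$. Triggers and relays therefore contribute at most

$$
\eta+\frac rn+\frac sn\sum_{l=0}^{n-1}\mathbb E|\gamma_l|+\Gamma\le\frac{3r}n
$$

to $F_\xi(h)$. This is at most $\varepsilon\kappa$ for $n\ge n_0$. Together with Eq. (19), this proves the third statement. ∎

### D.2 Many Blocks

Take $K=T/\varepsilon$ orthogonal blocks, with independent uniform sign vectors $\xi^{(1)},\dots,\xi^{(K)}$. The environment draws a block $j$ and the sign of $e$ uniformly, and returns the task $\mu_{\xi^{(j)},e}$ on that block.

The training tasks involve at most $\varepsilon K$ blocks. Given these tasks, the sign vectors of the other blocks are uniform and independent of $\hat h$. By the first two statements of Lemma 8, the expected transfer risk of $\hat h$ is at least $F_0-13\varepsilon\kappa$.

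On the other hand, use the bias of the third statement on every block, with $\eta=\min\{\varepsilon\Gamma,B/\sqrt{nK}\}$. The resulting vector has norm at most $B$ and transfer risk at most $F_0-(\frac1{40}-14\varepsilon)\kappa$. For some choice of the sign vectors, the gap is therefore at least

$$
\Big(\frac1{40}-27\varepsilon\Big)\kappa\ge\frac\kappa{100}=\frac{\varepsilon^2}{400}\cdot\frac r{\sqrt n}.\qquad∎
$$
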